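# On the Existence of Divergence-Compatible Diversity Metrics in Text Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A quality-diversity evaluation reflects the distribution-fitting goal only if no model dominates the real distribution. We determine which quality metrics can be completed to such an evaluation by *some* diversity metric. Consider any non-degenerate score that compares a text with the set formed by $n\ge 21$ sampled references. Unless the score is, up to additive terms, the negative marginal gain of a set function, we prove that almost every real distribution is dominated, whatever diversity metric is used. In the remaining case, a single explicit diversity metric decides the question. We also prove that no diversity metric repairs BLEU of order two or more, and that its unavoidable worst-case discrepancy approaches the whole BLEU scale. Among scores that pool their references or take the best match, only counts of unmatched features survive, and their partner is Distinct.

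## 1 Introduction

Text generation models are usually reported with two numbers. A quality metric such as BLEU (Papineni et al., 2002) compares generated text with references. A diversity metric such as Self-BLEU (Zhu et al., 2018) or Distinct (Li et al., 2016) looks at the generated text alone. A model that wins on both is taken to be closer to the real distribution.

Li et al. (2020) identified the minimal requirement behind this inference: the real distribution must be Pareto-optimal. They called a metric pair with this property *divergence-compatible*, and analyzed pairs of the separable form $\sum_i Q_if(P_i)$ and $\sum_i g(Q_i)$. Practical metrics do not have this form. The failure of BLEU/Self-BLEU was therefore derived only for one-word texts, and was otherwise observed in experiments.

This leaves the practical question open. When a pair fails, the diversity metric may simply have been badly chosen, and testing pairs one by one can never exclude this. We ask instead: **given a quality metric, does any compatible diversity metric exist, and what is it?**

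We answer this question without assuming that diversity is separable, continuous or computable. We first give a test which shows, from one algebraic computation, that almost every real distribution is dominated under every diversity metric. Our main theorem then finds all non-degenerate scores that pass the test. Such a score must charge a text for the amount it adds to some set function $F$ of the references. If any diversity metric is compatible with it, then the expected value of $F$ on $n+1$ generated samples, with a linear correction, is compatible too. We further give a finite criterion for the sum of the two metrics to define a divergence.

For metrics used in practice, we show that BLEU itself is at fault, so that replacing Self-BLEU cannot help. Multi-reference ROUGE fails as well. However, the number of unmatched grams from which BLEU is computed is exactly compatible with a Distinct count. Within two broad classes of scores, pairs of this kind are the only solutions.

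## 2 Related Work

Quality-diversity curves became a standard tool through Zhu et al. (2018) and Caccia et al. (2020). The closest work to ours is Li et al. (2020), from which we take divergence-compatibility and Quality Discrepancy. That work pairs $f$ with the integral of an affine transformation of $f$, and recommends Coverage Rate and Negative Repetition Rate (CR-NRR). The issue has returned with diffusion language models. Pynadath et al. (2026) relate generative perplexity and entropy to KL divergence, and Franca and Tong (2026) show that generative perplexity can be gamed. These later works concern particular metrics.

Another line of work evaluates fit directly. Savage (1971) gives the relation between proper scores and concave functions. Frongillo et al. (2022) show that the divergences with unbiased fixed-size estimators are the polynomial ones, and Aiyer et al. (2026) study which metrics can be evaluated from finite samples. Recall-type metrics (Sajjadi et al., 2018; Wang et al., 2026) let diversity depend on the real data, and are outside our setting.

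We also borrow ideas from economics. The link between non-integrability and preference cycles is classical in consumer theory (Hurwicz and Richter, 1979; Jerison and Jerison, 1992). Our Theorem 1 is an almost-everywhere version of that argument. Weitzman (1992) sought a set function whose marginal gain is the distance to the nearest neighbor, which leads to ultrametrics. Nehring and Puppe (2002) measure diversity by weighted feature counts. In those works the set function is the starting point, whereas we prove that compatibility forces it to exist. Dughmi et al. (2011) use discrete Hessians to prove concavity of expected set functions, as we do in Theorem 3.

## 3 Definition of Metrics and Compatibility

### 3.1 A General Form of Reference-Based Metrics

Let $\mathcal X$ be a finite set of texts and $\Delta$ the simplex of distributions on it. We write $P$ for the real distribution and $Q$ for the model.

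A *score* is any real function $s(x,R)$ of a text $x$ and a nonempty reference set $R\subseteq\mathcal X$. It may be a formula, a neural network, or the mean rating of a human judge. The only restriction is that the order and repetition of references do not matter. With $n$ references, the quality metric is

$$U_n(Q;P)=\mathbb E\,s(X,\{Y_1,\dots,Y_n\}),\qquad X\sim Q,\quad Y_i\sim P,$$

where all samples are independent. A *diversity metric* is an arbitrary function $V:\Delta\to\mathbb R$. It may be chosen with knowledge of $s$ and $n$.

We call $s$ *non-degenerate* if there are three texts $z_1,z_2,z_3$ such that the functions $s(\cdot,\{z_i\})$ and the constant function are linearly independent. For example, it suffices that some four texts score $1$ against themselves and $0$ against each other.

### 3.2 The Compatibility of Quality and Diversity

Fix a quality metric $U$ and a diversity metric $V$. A model $Q$ *dominates* $P$ if $U(Q;P)\ge U(P;P)$ and $V(Q)\ge V(P)$, with at least one inequality strict. The Quality Discrepancy is

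$$\mathrm{QDisc}(P)=\sup\{U(Q;P)-U(P;P):\ V(Q)\ge V(P)\}.$$

If it is positive, then $P$ is dominated.

**Definition 1.** A diversity metric $V$ is a *partner* of $U$ if no $P\in\Delta$ is dominated. A quality metric $U$ is *totally incompatible* if, for every $V$, the set $\{P:\mathrm{QDisc}(P)=0\}$ is contained in a closed set of Lebesgue measure zero in $\Delta$.

Total incompatibility is much stronger than the absence of a partner. It cannot be avoided by restricting the real distribution to any set of positive measure.

## 4 Analysis of Divergence-Compatibility

In this section, we first reduce the search over all diversity metrics to an equation on the quality metric. We then solve this equation, and relate its solutions to divergences.

### 4.1 The Integrability Condition

Let $T=\{v\in\mathbb R^{\mathcal X}:\sum_x v_x=0\}$. The change in quality when a model moves away from the real distribution is described by the differential form

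$$\omega_P(v)=\frac{\mathrm d}{\mathrm dt}U(P+tv;P)\Big|_{t=0},\qquad v\in T.$$

Its exterior derivative is $\mathrm d\omega(a,b)=(\partial_a\omega)(b)-(\partial_b\omega)(a)$.

**Theorem 1.** *Let $U(Q;P)$ be a polynomial in $(Q,P)$. If $\omega\wedge\mathrm d\omega\neq0$ at some point of $\Delta$, then $U$ is totally incompatible. The same holds when $\Delta$ is a product of simplices.*

The expectation of any statistic of a fixed number of samples is a polynomial, so the test also covers corpus-level metrics. Its proof builds cycles of distributions in which each has higher quality than its predecessor, when the predecessor is real. No diversity metric can decrease all the way around a cycle.

### 4.2 The Compatible Scores

**Definition 2.** A score is a *marginal-gain score* for $n$ references if there are real functions $r$, $c$ and $F$ such that

$$s(x,R)=r(x)+c(R)-\big[F(R\cup\{x\})-F(R)\big]\qquad\text{whenever } 1\le|R|\le n.\tag{1}$$

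Its *canonical diversity* is

$$V_n(Q)=\frac1{n+1}\,\mathbb E\,F(\{X_0,\dots,X_n\})-\mathbb E\,r(X_0),\qquad X_i\sim Q\text{ independent}.$$

Here $r$ ignores the references and $c$ ignores the candidate. The whole comparison between the two is made by the bracket in (1).

Recall that $V_n$ is *pseudo-concave* if $V_n(Q)>V_n(P)$ implies $\langle\nabla V_n(P),Q-P\rangle>0$. Our main result is the following theorem.

**Theorem 2.** *Let $s$ be a non-degenerate score on any finite text space, and let $n\ge21$.*

*(1) If $s$ is not a marginal-gain score, then $U_n$ is totally incompatible.*

*(2) If $s$ is a marginal-gain score, then $U_n$ has a partner if and only if $V_n$ is pseudo-concave. In that case $V_n$ is a partner.*

*(3) If $V$ is any partner, then $\mathrm dV$ is a nonnegative multiple of $\mathrm dV_n$ at every full-support distribution where $V$ is differentiable.*

According to Theorem 2, diversity is not a separate design choice. The score determines whether a partner exists, and it determines the direction in which any partner increases.

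Conclusion (1) goes beyond classical integrability theory. The equation $\omega\wedge\mathrm d\omega=0$ only gives $\omega=-\lambda\,\mathrm dV$ locally, with an unknown function $\lambda$. We prove that reference-based scores satisfy the stronger equation $\mathrm d\omega=0$, with a threshold on $n$ that does not depend on the size of the text space.

Neither hypothesis can be dropped:

- For non-constant $r$, the degenerate score $|R|\,r(x)$ has the partner $-\mathbb E_Q\,r$. It is not of the form (1) when $n,|\mathcal X|\ge3$.
- For $n=2$ and $|\mathcal X|\ge 4$, take a positive non-constant $\lambda$ and let $s(x,\{y,z\})=\lambda(y)\mathbf 1[x=z]+\lambda(z)\mathbf 1[x=y]$, allowing $y=z$. This score is non-degenerate. Its quality metric $2\langle\lambda,P\rangle\langle Q,P\rangle$ has the partner $-\sum_xQ_x^2$, although $\mathrm d\omega\ne0$.

We do not know the smallest valid threshold between $3$ and $21$.

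### 4.3 Relationship with Divergence

We next ask when quality and diversity add up to a divergence, for test sets of every size. The answer depends only on the effect of one additional reference. For each nonempty $R$, define a bilinear form on $T$ by

$$K_R(v,v')=\sum_{x,y}v_x\,v'_y\;s(x,R\cup\{y\}).$$

**Theorem 3.** *For any score $s$, the following are equivalent.*

*(a) For every $n\ge2$, there is a $V$ such that, for all $P$, the function $\Psi(Q)=U_n(Q;P)+V(Q)$ is maximized at $Q=P$.*

*(b) This holds for infinitely many $n$.*

*(c) Every $K_R$ is symmetric and positive semidefinite.*

*In this case $s$ is a marginal-gain score, $V$ equals $V_n$ up to a constant, and $\Psi(P)-\Psi(Q)$ is the Bregman divergence of $-V_n$. If every $K_{\{y\}}$ is positive definite, this divergence vanishes only at $Q=P$.*

Under these conditions, a model with higher quality and higher diversity than another model has smaller divergence from the real distribution.

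## 5 Consequences for Quality-Diversity Metrics

### 5.1 BLEU with Any Diversity Metric

We use the standard unsmoothed definition $\mathrm{BLEU}(C,R)=BP\cdot\prod_{k=1}^Mp_k^{1/M}$. Here $p_k$ is the clipped $k$-gram precision of the candidate list $C$, and the brevity penalty $BP$ uses the closest reference length. Let $U(Q;P)$ be its expectation over $|C|$ candidates and $n$ references. The case $|C|=1$ is average sentence-level BLEU.

**Theorem 4.** *Let $M\ge2$.*

*(1) Suppose $\mathcal X$ contains all sentences of length $M+1$ over some $M+3$ words. For every $|C|\ge1$ and every $n\ge2$, BLEU is totally incompatible.*

*(2) Let $|C|=1$, $L'=L-M+1\ge2$ and $n\ge L'$. Suppose $\mathcal X$ contains all sentences of lengths $M$ and $L$ over some $2\lceil (nL')^{1/M}\rceil$ words. Then for every diversity metric there is a $P$ with*

$$\mathrm{QDisc}(P)\ge1-5L'^{-1/3}.$$

*This margin is achieved by a model whose support is disjoint from that of $P$.*

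The same construction gives $\mathrm{QDisc}>0.37$ for BLEU-4 with $50{,}000$ references, maximum length $50$ and a vocabulary of forty words. With that reference size and maximum length, Li et al. (2020) measured $0.211$ against Self-BLEU on real data. Our distribution is constructed, but the bound holds against all diversity metrics.

### 5.2 The Miss-Count and Distinct Pair

A *feature* is a property of texts, which we identify with the set $A\subseteq\mathcal X$ of texts having it. Given weights $w_A\ge0$, a *feature score* charges a text for each of its features that no reference has:

$$s(x,R)=\text{const}-\sum_Aw_A\,\mathbf 1[x\in A,\ R\cap A=\emptyset].$$

This is a marginal-gain score, where $F(R)$ is the total weight of the features present in $R$. Dropping the constant, we obtain *Negative Miss Count* as quality and *Distinct* as canonical diversity:

$$\mathrm{NMC}_n(Q;P)=-\sum_Aw_A\,Q(A)\,(1-P(A))^n,$$

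$$\mathrm{DIST}_n(Q)=\frac1{n+1}\sum_Aw_A\big[1-(1-Q(A))^{n+1}\big].$$

Both have unbiased counting estimators from $n$ references and $n+1$ generated samples.

If the features are $k$-grams and the length is fixed, $\mathrm{DIST}_n$ is proportional to the expected Distinct-$k$ of $n+1$ samples. Clipping is handled by the features "the $k$-gram $g$ occurs at least $j$ times". The miss count is then exactly the denominator minus the numerator of BLEU's $p_k$. Thus matching and clipping are harmless, and BLEU fails because of how the counts are normalized and combined.

Let $\Psi_n=\mathrm{NMC}_n+\mathrm{DIST}_n$. Taylor's formula for $(1-t)^{n+1}/(n+1)$ gives

$$D_n:=\Psi_n(P)-\Psi_n(Q)=\sum_Aw_A\int_{P(A)}^{Q(A)}n(1-t)^{n-1}\,(Q(A)-t)\,\mathrm dt\ \ge\ 0.\tag{2}$$

So the pair is compatible for every $n\ge1$. Feature by feature, this is the pairing rule of Li et al. (2020). We have $D_n=0$ exactly when $Q$ and $P$ agree on all features of positive weight. If each whole text is such a feature, this means $Q=P$. With only these features and unit weights, the case $n=1$ recovers CR-NRR in text space.

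The family also reaches the KL divergence without smoothing. Let $\mathrm{kl}(q,p)=q\log(q/p)-q+p$. Since $\frac1{t+1/n}\le\sum_{j=1}^n(1-t)^{j-1}\le\frac1t$ on $(0,1]$, Equation (2) yields

$$\sum_Aw_A\,\mathrm{kl}\big(Q(A)+\tfrac1n,\,P(A)+\tfrac1n\big)\ \le\ \sum_{j=1}^n\frac{D_j}{j}\ \le\ \sum_Aw_A\,\mathrm{kl}\big(Q(A),P(A)\big).$$

The middle term is the divergence of the pair $\sum_j\mathrm{NMC}_j/j$ and $\sum_j\mathrm{DIST}_j/j$. The underlying series for the logarithm is also used by Zhang (2012) and Frongillo et al. (2022).

### 5.3 The Necessity of Feature Scores

There are two common ways to use a set of references.

A *best-match score* is $s(x,R)=\max_{y\in R}\mathrm{sim}(x,y)$, where $\mathrm{sim}$ is symmetric and $\mathrm{sim}(x,y)\le \mathrm{sim}(x,x)=1$.

A *pooled score* merges the references before comparing. Here a text is a document, modeled as a nonempty subset of a finite set $\Sigma$ of sentences, and $\mathcal X$ consists of all such subsets. The score is $s(x,R)=-\ell(x,\bigcup R)$. The penalty $\ell\ge0$ is arbitrary, except that $\ell(x,z)=0$ when $x\subseteq z$.

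**Theorem 5.** *Let $s$ be non-degenerate and $n\ge21$.*

*(1) Suppose $s$ is a best-match score, and put $\rho=1-\mathrm{sim}$. If $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$ for all $x,y,z$, then $s$ is a feature score. Otherwise $U_n$ is totally incompatible.*

*(2) Suppose $s$ is a pooled score. Then $U_n$ has a partner if and only if $s$ is a feature score.*

In both classes, the scores of Section 5.2 are therefore the only solutions. A best-match score is ruled out by any three texts whose two smallest pairwise similarities differ. For the ROUGE-1 F-measure (Lin, 2004), the texts "a b", "b c" and "c d" have similarities $\frac12,\frac12,0$. So its multi-reference version is totally incompatible. The same check applies to any symmetric embedding similarity.

## 6 Discussion

Li et al. (2020) leave open the conditional setting, where few references are available. Having more than one condition makes the obstruction apply for every $n$.

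Let $i$ range over finitely many conditions with weights $\mu_i>0$. Each has a score $s_i(x;y_1,\dots,y_n)$ that is symmetric in the references, and repetitions are now allowed to matter. Quality is $\sum_i\mu_i\,\mathbb E\,s_i(X;Y_1,\dots,Y_n)$, with $X\sim Q(\cdot|i)$ and $Y_j\sim P(\cdot|i)$. Diversity is any function of the conditional model, which includes both per-condition and marginal diversity.

**Theorem 6.** *Let $n\ge1$, and suppose at least two of the scores depend on $x$. The quality metric is totally incompatible unless every score has the form $s_i(x;\mathbf y)=c_i(\mathbf y)-\Phi_i(x,\mathbf y)$, with $\Phi_i$ symmetric in all its $n+1$ arguments.*

Single-reference sentence-level BLEU-4 violates this condition. Hence neither Pairwise-BLEU (Shen et al., 2019) nor any other diversity metric is compatible with it.

Our results have two main limits. First, total incompatibility says that domination occurs almost everywhere, but does not give its size on a particular corpus. Theorem 4(2) gives the size only in the worst case. Second, unconditional scores that count repeated references are covered by the test of Theorem 1, but not by the classification of Theorem 2.

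## 7 Conclusion

We have characterized the non-degenerate reference-based scores that admit a divergence-compatible diversity metric, for any number $n\ge21$ of references. They are the marginal-gain scores whose canonical diversity is pseudo-concave. Without the marginal-gain form, almost every real distribution is dominated under every diversity metric. BLEU fails in this strong sense, while its raw miss counts paired with Distinct do reflect the distribution-fitting goal.

# Appendix

## A Preliminaries

For a tuple $\mathbf y$, let $\{\mathbf y\}$ be the set of its entries. A *set polynomial* of degree $m$ is a possibly vector-valued homogeneous polynomial of the form

$$G(P)=\sum_{\mathbf y\in\mathcal X^m}P_{y_1}\cdots P_{y_m}\,G_{\{\mathbf y\}}.$$

For $m=0$ it is a constant. We use three elementary facts.

**(F1)** A set polynomial can be written as $\sum_{A\neq\emptyset}P(A)^m\theta_A$, where $P(A)=\sum_{x\in A}P_x$. To see this, use Möbius inversion to write $G_S=\sum_{A\supseteq S}\theta_A$.

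**(F2)** Expand a set polynomial in some of its variables. The coefficient of each monomial is a set polynomial in the remaining variables. If $S_0$ is the support of the monomial, its coefficients are $G_{S_0\cup S}$ times a common positive constant.

**(F3)** If a 2-form $\beta$ satisfies $\theta\wedge\beta=0$ for three linearly independent 1-forms $\theta$, then $\beta=0$. Indeed, extend the three forms to a basis. Every term of $\beta$ would have to contain all three.

For the metric $U_n$ with $n\ge2$, differentiation gives

$$\omega_P(v)=\sum_xv_x\,\mathbb E\,s(x,\{Y_1,\dots,Y_n\}),\qquad(\partial_{v'}\omega)_P(v)=n\,\mathbb E\,K_{\{Y_1,\dots,Y_{n-1}\}}(v,v').\tag{3}$$

So on $\Delta$, the form $\omega$ is a $T^*$-valued set polynomial of degree $n$, and $\mathrm d\omega$ is a $\Lambda^2T^*$-valued set polynomial of degree $n-1$.

## B Proof of Theorem 1

Write $\Gamma(Q,P)=U(Q;P)-U(P;P)$. Call $P^{(0)},\dots,P^{(k)}=P^{(0)}$ an *improving cycle* if $\Gamma(P^{(j+1)},P^{(j)})>0$ for all $j<k$.

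Fix $V$, and let $\mathcal G$ be the closure of $\{P:\mathrm{QDisc}(P)=0\}$. If $\mathrm{QDisc}(P)=0$ and $\Gamma(Q,P)>0$, then $V(Q)<V(P)$. So no improving cycle consists of points with zero discrepancy. Being an improving cycle is an open condition, so $\mathcal G$ contains none either. We show that this forces $\mathcal G$ to be null.

The boundary of $\Delta$ and the zero set of the nonzero polynomial $\omega\wedge\mathrm d\omega$ are null. It suffices to show that every other point is the center of a closed ball $B$ with $\mathcal G\cap B$ null.

At such a point, $\omega\ne0$ and $\mathrm d\omega$ does not vanish on $\ker\omega$. On a neighborhood of a small ball $B$, we can therefore choose smooth vector fields $a,b,e$ with

$$\omega(a)=\omega(b)=0,\qquad\mathrm d\omega(a,b)=1,\qquad\omega(e)=1.$$

Let $H$ be the Hessian of $U(\cdot\,;P)$ at $Q=P$. Define the following smooth functions of $P$:

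$$v_j=a\cos\tfrac{2\pi j}k+b\sin\tfrac{2\pi j}k,\qquad u_j=v_{j+1}-v_j,\qquad g_j=(\partial_{v_j}\omega)(u_j)+\tfrac12H(u_j,u_j).$$

The Hessian terms sum to $O(1/k)$. The other terms form a Riemann sum around an ellipse. Hence, uniformly on $B$,

$$\sum_{j<k}g_j\ \longrightarrow\ \pi\big[(\partial_a\omega)(b)-(\partial_b\omega)(a)\big]=\pi\qquad(k\to\infty).$$

Fix $k$ such that the mean $\bar g$ of the $g_j$ is positive throughout $B$. Put $h_j=\sum_{i<j}(\bar g-g_i)$, so that $h_0=h_k=0$, and define

$$\tau_j^\epsilon(P)=P+\epsilon v_j+\epsilon^2h_je.$$

Taylor expansion gives, uniformly on $B$,

$$\Gamma\big(\tau_{j+1}^\epsilon(P),\tau_j^\epsilon(P)\big)=\epsilon^2(h_{j+1}-h_j+g_j)+O(\epsilon^3)=\epsilon^2\bar g+O(\epsilon^3).$$

So for small $\epsilon$, the points $\tau_j^\epsilon(P)$ form an improving cycle for every $P\in B$.

As $\epsilon\to0$, each $\tau_j^\epsilon$ tends to the identity in $C^1(B)$. It is thus eventually injective, with Jacobian close to $1$. Approximating $\mathbf 1_{\mathcal G}$ in $L^1$ by continuous functions shows that $\mathbf 1_{\mathcal G}\circ\tau_j^\epsilon\to\mathbf 1_{\mathcal G}$ in $L^1(B)$. Therefore the measure of

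$$\{P\in B:\ \tau_j^\epsilon(P)\in\mathcal G\text{ for all }j<k\}$$

tends to the measure of $\mathcal G\cap B$. This set is empty for small $\epsilon$, so $\mathcal G\cap B$ is null. The argument applies unchanged to a product of simplices. ∎

## C Lemmas

Theorem 2 rests on three lemmas. The second is the main step.

### C.1 Lemma 1

**Lemma 1.** *Let $I\subseteq\{0,\dots,D\}$ have $k$ elements, contain $0$, and be invariant under $e\mapsto D-e$. Suppose its nonzero elements are at least $k$. Then the distinct polynomials among*

$$a^eb^{D-e},\qquad a,b\in\{p,\ q,\ p+q\},\quad e\in I,$$

*are linearly independent.*

*Proof.* Consider a linear relation. Name the three linear forms $a,b,c$ in any order, so that $c=\pm b\pm a$. Set $b=1$ and reduce modulo $a^k$. Every product containing $a$ vanishes. The other products become $\pm(1\pm a)^e$, one for each $e\in I$, with the same inner sign.

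The matrix $\big(\binom ei\big)_{e\in I,\,0\le i<k}$ is invertible, since column operations reduce it to a Vandermonde matrix. So every product that omits $a$ has coefficient zero. Each product omits one of the three forms, and the lemma follows. ∎

### C.2 Lemma 2

**Lemma 2.** *Let $\omega$ be a $T^*$-valued set polynomial of degree $n\ge21$ in three variables $P_1,P_2,P_3$. Suppose its values $\omega_1,\omega_2,\omega_3$ at the three vertices are linearly independent. Let $G$ be a $\Lambda^2T^*$-valued set polynomial of degree $m<n$ in the same variables. If $\omega\wedge G=0$, then $G=0$.*

*Proof.* We treat small and large $m$ separately.

**Case $m\le6$.** By (F1), write $\omega=\sum_AP(A)^n\theta_A$. Then

$$\sum_AP(A)^nh_A=0,\qquad h_A=\theta_A\wedge G,$$

where each $h_A$ has degree $m$. Fix $A$. Up to relabeling, choose three directional derivatives as follows.

| $A$ | $\mathcal D_1,\ \mathcal D_2,\ \mathcal D_3$ |
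|---|---|
| $\{1\}$ | $\partial_1,\ \ \partial_1-\partial_2,\ \ \partial_1-\partial_3$ |
| $\{1,2\}$ | $\partial_1,\ \ \partial_2,\ \ \partial_1-\partial_3$ |
| $\{1,2,3\}$ | $\partial_1,\ \ \partial_2,\ \ \partial_3$ |

In each row, $\mathcal D_iP(A)=1$ for all $i$, and every other form $P(A')$ is annihilated by some $\mathcal D_i$. The operator $(\mathcal D_1\mathcal D_2\mathcal D_3)^{m+1}$ therefore annihilates all terms with $A'\ne A$. Hence it also annihilates $P(A)^nh_A$.

If $h_A\ne0$, this term vanishes along the plane $P(A)=0$ to a finite order of at least $n$. Each $\mathcal D_i$ lowers a positive order of vanishing by exactly one. Since $3(m+1)\le21\le n$, the result cannot be zero.

So $\theta_A\wedge G=0$ for every $A$. Each $\omega_i$ is a sum of some $\theta_A$, and (F3) gives $G=0$.

**Case $m\ge7$.** We show that the coefficients $G_S$ vanish for $|S|=1,2,3$ in turn.

*Single texts.* On the edge $P_3=0$, write $p=P_1$, $q=P_2$ and $\sigma=p+q$. By (F1), $\omega=\sum_aa^n\theta_a$ and $G=\sum_bb^m\eta_b$ there, with $a,b\in\{p,q,\sigma\}$. The nine products $a^nb^m$ are distinct because $m\neq n$. They are independent by Lemma 1 with $I=\{0,m,n,n+m\}$. Thus all $\theta_a\wedge\eta_b$ vanish. The same holds on the other edges, so

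$$\omega(P)\wedge G(P')=0\qquad\text{for all }P,P'\text{ on a common edge}.\tag{4}$$

In particular $\omega_j\wedge G_{\{i\}}=0$ for all $i,j$, and (F3) gives $G_{\{i\}}=0$.

*Pairs.* On $P_3=0$ we now have $G=(\sigma^m-p^m-q^m)\,G_{\{1,2\}}$, and similarly on the other edges. Differentiate $\omega\wedge G=0$ in $P_3$ at $P_3=0$:

$$\partial_3\omega\wedge G+\omega\wedge\partial_3G=0.$$

By (F1) and (F2), each scalar component of this identity reads

$$(\alpha p^{n-1}+\beta q^{n-1}+\gamma\sigma^{n-1})(\sigma^m-p^m-q^m)+\sum_{a,b}c_{ab}\,a^nb^{m-1}=0.$$

Apply Lemma 1 with $I=\{0,m-1,m,n-1,n,n+m-1\}$, which has at most $6\le m-1$ elements. The products $a^{n-1}b^m$ with $a\ne b$ do not occur in the second sum, since both of their exponents are below $n$. Their coefficients in the first term must therefore vanish.

If $m<n-1$, this gives $\alpha=\beta=\gamma=0$ directly. If $m=n-1$, it gives $\alpha-\gamma=\beta-\gamma=\alpha+\beta=0$, with the same conclusion.

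Hence $\omega\wedge\partial_3G=0$ on this edge. The nine products $a^nb^{m-1}$ are independent, so, as in (4), the two factors may be evaluated at different points of the edge. Evaluate $\omega$ at vertex $2$, and $\partial_3G$ at vertex $1$, where it equals $mG_{\{1,3\}}$. We obtain $\omega_2\wedge G_{\{1,3\}}=0$.

Equation (4) on the edge $P_2=0$ gives $\omega_1\wedge G_{\{1,3\}}=\omega_3\wedge G_{\{1,3\}}=0$. By (F3), $G_{\{1,3\}}=0$. The other pairs follow by symmetry.

*The triple.* Now $G$ is a nonzero scalar polynomial times $G_{\{1,2,3\}}$. So $\omega\wedge G_{\{1,2,3\}}=0$ identically, and (F3) completes the proof. ∎

### C.3 Lemma 3

**Lemma 3.** *If $n\ge3$ and the form $\omega$ of $U_n$ satisfies $\mathrm d\omega=0$, then $s$ is a marginal-gain score for $n$ references.*

*Proof.* A closed polynomial form of degree at most $n$ on $\Delta$ equals $-\mathrm dW$ for a polynomial $W$ of degree at most $n+1$. After homogenizing, $W(Q)=\frac1{n+1}\mathbb E\,\Phi(X_0,\dots,X_n)$ for a symmetric function $\Phi$. Comparing coefficients in $\omega=-\mathrm dW$ gives, for all $x,x'$ and $\mathbf y\in\mathcal X^n$,

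$$\delta_{xx'}(\{\mathbf y\}):=s(x,\{\mathbf y\})-s(x',\{\mathbf y\})=\Phi(x',\mathbf y)-\Phi(x,\mathbf y).\tag{5}$$

Let $x,x'\in S$ with $|S|\le n-1$, and let $t$ be any text. Choose $\mathbf u\in\mathcal X^{n-1}$ with $\{\mathbf u\}=S$. Computing $\delta_{xt}(S)$ from the two tuples $(x',\mathbf u)$ and $(x,\mathbf u)$ gives

$$\Phi(t,x',\mathbf u)-\Phi(x,x',\mathbf u)=\Phi(t,x,\mathbf u)-\Phi(x,x,\mathbf u).$$

After rearranging, this says that $\delta_{xx'}(S\cup\{t\})=\delta_{xx'}(S)$. So $\delta_{xx'}$ takes a single value on all sets of size at most $n$ that contain $x$ and $x'$. Using the set $\{x,x',x''\}$, these values satisfy $\delta_{xx'}+\delta_{x'x''}=\delta_{xx''}$. They therefore equal $r(x)-r(x')$ for some function $r$.

Put $\tilde\Phi(t_0,\dots,t_n)=\Phi(t_0,\dots,t_n)+\sum_ir(t_i)$. By (5), $\tilde\Phi(x,\mathbf y)=\tilde\Phi(x',\mathbf y)$ whenever $x$ and $x'$ both occur in $\mathbf y$. Such replacements, together with permutations, connect any two tuples with the same set of entries. Hence $\tilde\Phi(\mathbf t)=F(\{\mathbf t\})$ for a set function $F$.

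Equation (5) now says that $s(x,R)-r(x)+F(R\cup\{x\})$ does not depend on $x$. This is (1). ∎

## D Proof of Theorem 2

### D.1 Conclusion 1

Suppose $U_n$ is not totally incompatible. By Theorem 1, $\omega\wedge\mathrm d\omega=0$ on $\Delta$. Regard $\omega$ and $\Omega=\mathrm d\omega$ as the set polynomials given by (3). By homogeneity, $\omega\wedge\Omega$ is the zero polynomial.

Assume $\Omega\ne0$. Let $Z=\{z_1,z_2,z_3\}$ witness non-degeneracy, and expand $\Omega$ in the variables $P_x$ with $x\notin Z$. Choose a monomial of lowest total degree whose coefficient $G$ is nonzero. By (F2), $G$ is a set polynomial of degree less than $n$ in the three variables of $Z$.

By minimality, the coefficient of the same monomial in $\omega\wedge\Omega$ is $\omega|_Z\wedge G$, where $\omega|_Z$ is obtained by setting the other variables to zero. So $\omega|_Z\wedge G=0$. The vertex values of $\omega|_Z$ are the functions $s(\cdot,\{z_i\})$ modulo constants, which are independent. Lemma 2 gives $G=0$, a contradiction.

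Thus $\mathrm d\omega=0$, and $s$ is a marginal-gain score by Lemma 3.

### D.2 Conclusion 2

Differentiating $V_n$ and using (1), we get

$$U_n(Q;P)-U_n(P;P)=-\langle\nabla V_n(P),Q-P\rangle.\tag{6}$$

For given $P$ and $Q$, let $P_t=P+t(Q-P)$ and $h(t)=V_n(P_t)$.

Suppose $V_n$ is pseudo-concave. If $V_n(Q)>V_n(P)$, then $Q$ has strictly lower quality than $P$ by (6). The only other way for $Q$ to dominate $P$ is to have $h'(0)<0$ and $h(1)=h(0)$. Then $h$ has an interior minimum $t$ with $h'(t)=0$ and $h(1)>h(t)$, contrary to pseudo-concavity. So $V_n$ is a partner.

Conversely, let $V$ be a partner, and suppose $h(1)>h(0)$ but $h'(0)\le0$. Choose $t\in(0,1)$ with $h'(t)>0$. By (6),

$$U_n(P_t;P)\ge U_n(P;P),\qquad U_n(P;P_t)>U_n(P_t;P_t).$$

The first inequality forces $V(P_t)\le V(P)$, and the second forces $V(P)<V(P_t)$. This contradiction shows that $V_n$ is pseudo-concave.

### D.3 Conclusion 3

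Since a partner exists, $s$ is a marginal-gain score by Conclusion 1. Let $P$ have full support, and let $v\in T$ satisfy $\mathrm dV_n(v)\le0$ at $P$. By (6), $P+tv$ has at least the quality of $P$ for small $t>0$. Hence $V(P+tv)\le V(P)$, and so $\mathrm dV(v)\le0$. A linear form that is nonpositive wherever $\mathrm dV_n$ is nonpositive is a nonnegative multiple of $\mathrm dV_n$. ∎

## E Proof of Theorem 3

Clearly (a) implies (b). Assume (b), and take one such $n\ge2$. Maximality at $P$ and at $Q$ gives

$$-\omega_Q(Q-P)\le V(Q)-V(P)\le-\omega_P(Q-P).$$

So $V$ is differentiable with $\mathrm dV=-\omega$, and it lies below its tangent planes. It is therefore a concave polynomial on $\Delta$. By (3), $\mathbb E\,K_{\{Y_1,\dots,Y_{n-1}\}}$ is symmetric and positive semidefinite for every $P$, including boundary points by continuity. Take $P$ uniform on $R$, and let $n\to\infty$ along the given sequence. The expectation tends to $K_R$, which proves (c).

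Assume (c). By (3), $\omega$ is closed for each $n\ge2$, so $\omega=-\mathrm dV$ for some $V$. The Hessian of $V$ is $-n\,\mathbb E\,K_{\{Y_1,\dots,Y_{n-1}\}}$, so $V$ is concave. Then

$$\Psi(P)-\Psi(Q)=V(P)+\langle\nabla V(P),Q-P\rangle-V(Q)\ge0,$$

which proves (a) and identifies the Bregman divergence.

Lemma 3 with $n\ge\max\{3,|\mathcal X|\}$ gives (1) for all $R$, and (6) gives $\mathrm dV=\mathrm dV_n$. Finally, for every $P$ the set $\{Y_1,\dots,Y_{n-1}\}$ is a singleton with positive probability. So $V$ is strictly concave if all $K_{\{y\}}$ are positive definite. ∎

## F Proof of Theorem 4

### F.1 Conclusion 1

Let $m=|C|$. From distinct words $a_1,\dots,a_M,b,c,d$, form four sentences of length $M+1$:

$$y=a_1\cdots a_M\,b,\qquad x=a_1\cdots a_M\,c,\qquad z=a_M\cdots a_1\,c,\qquad w=d\cdots d.$$

On these sentences $BP=1$. Let $B(t,R)$ be the BLEU score of the list consisting of $t$ and $m-1$ copies of $y$, and put

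$$I(t,t')=B(t,\{y,t'\})-B(t,\{y\}).$$

We evaluate at the point mass $P=\delta_y$, in the directions $v_t=\delta_t-\delta_y$. Since $B(y,R)=1$ whenever $y\in R$,

$$\omega(v_t)=m\,[B(t,\{y\})-1].$$

The derivative $(\partial_{v_{t'}}\omega)(v_t)$ has two parts. The first comes from changing another candidate to $t'$, and is symmetric in $t,t'$. The second comes from changing one reference to $t'$, and equals $mn\,I(t,t')$ because $n\ge2$. Hence

$$\mathrm d\omega(v_{t'},v_t)=mn\,[I(t,t')-I(t',t)].$$

The sentence $w$ shares no word with the others. So $B(w,\{y\})=(m-1)/m$, which gives $\omega(v_w)=-1$, and also $\mathrm d\omega(v_w,v_x)=\mathrm d\omega(v_w,v_z)=0$.

The sentences $x$ and $z$ have the same words, but $z$ shares no bigram with $x$ or $y$. Adding either as a reference for the other therefore changes only $p_1$, from $1-\frac1{m(M+1)}$ to $1$. Thus

$$I(x,z)=\kappa\prod_{k=2}^Mp_k(x)^{1/M},\qquad I(z,x)=\kappa\prod_{k=2}^Mp_k(z)^{1/M},$$

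with the same $\kappa>0$, where $p_k(t)$ is the precision of the list containing $t$ against $\{y\}$. For $2\le k\le M$, the sentence $x$ has $M-k+1$ matched $k$-grams and $z$ has none. So $p_k(x)>p_k(z)$, and $I(x,z)>I(z,x)$.

It follows that $(\omega\wedge\mathrm d\omega)(v_w,v_z,v_x)\ne0$, and Theorem 1 applies.

### F.2 Conclusion 2

Let $J\ge1$ be an integer and $\epsilon\in(0,1)$. Take two disjoint vocabularies of $h$ words each, where $h^M\ge JL'$.

A de Bruijn sequence over the first vocabulary provides a string of length $JL'+M-1$ whose $M$-grams are all distinct. Call these $JL'$ grams the *short sentences*. Call the $J$ windows of length $L$ starting at positions $1,L'+1,2L'+1,\dots$ the *long sentences*. Every short sentence occurs in a long one. Repeat the construction over the second vocabulary.

Let $P$ spread mass $1-\epsilon$ uniformly over the short sentences of the first vocabulary, and mass $\epsilon$ uniformly over the long sentences of the second. Define $P'$ by exchanging the vocabularies. Their supports are disjoint.

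Draw the references from $P$. A short candidate from $P$ scores zero unless it is itself a reference. A short candidate from $P'$ scores one if its long sentence is a reference and at least one reference is short. Therefore

$$U(P;P)\le\epsilon+\frac{(1-\epsilon)^2n}{JL'},\qquad U(P';P)\ge(1-\epsilon)\big(1-e^{-\epsilon n/J}-\epsilon^n\big).$$

The same bounds hold with $P$ and $P'$ exchanged. Given any $V$, we may thus assume $V(P')\ge V(P)$, and obtain

$$\mathrm{QDisc}(P)\ge(1-\epsilon)\big(1-e^{-\epsilon n/J}-\epsilon^n\big)-\epsilon-\frac{(1-\epsilon)^2n}{JL'}.\tag{7}$$

Take $\epsilon=L'^{-1/3}$ and $J=\lceil n\epsilon^2\rceil\le n$. Since $n\epsilon^2\ge1$, we have $\frac1{2\epsilon^2}\le\frac nJ\le\frac1{\epsilon^2}$. Each of $e^{-\epsilon n/J}$, $\epsilon^n$ and $n/(JL')$ is then at most $\epsilon$. So (7) is at least $1-5\epsilon$. ∎

For the numerical example, take $M=4$, $L'=47$, $n=50{,}000$, $J=3125$, $\epsilon=0.15$ and $h=20$. Then $JL'=146{,}875\le20^4$, and (7) exceeds $0.772-0.15-0.246=0.376$.

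## G Proof of Theorem 5

In both classes, $s(x,R)$ takes one fixed value $s_0$ whenever $x\in R$. If $s$ is also a marginal-gain score, then $r(x)+c(R)=s_0$ for $x\in R$. Taking $R=\{x,x'\}$ shows that $r$ is constant. Hence

$$s_0-s(x,R)=F(R\cup\{x\})-F(R)\qquad(|R|\le n).\tag{8}$$

### G.1 Conclusion 1

Suppose $\rho$ satisfies the ultrametric inequality. For each $t\ge0$, the closed balls of radius $t$ partition $\mathcal X$, and

$$1-s(x,R)=\int_0^{\max\rho}\mathbf 1[\text{the ball of radius }t\text{ containing }x\text{ misses }R]\,\mathrm dt.$$

This is a feature score whose features are the balls.

Conversely, suppose $U_n$ is not totally incompatible. By Theorem 2, (8) holds. Symmetry of $\rho$ shows that $F$ is constant on singletons, and we normalize this constant to zero. Then

$$F(\{x,y,z\})=\rho(y,z)+\min\{\rho(x,y),\rho(x,z)\}.$$

The left side is symmetric in $x,y,z$. If the three distances are $a\le b\le c$, the right side takes the values $a+b$ and $c+a$ under relabeling. So $b=c$, which is the ultrametric inequality.

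### G.2 Conclusion 2

A feature score has a partner by (2). Conversely, suppose a pooled score has a partner, so that (8) holds.

For documents $x,y$ and $z=x\cup y$, the vanishing of $\ell$ on contained documents gives

$$F(\{x,y\})=F(\{x,y,z\})=F(\{y,z\})=F(\{z\}).$$

Writing $f(z)=F(\{z\})$, we get $\ell(x,y)=f(x\cup y)-f(y)$. We may therefore take $F(R)=f(\bigcup R)$ in (1).

By Möbius inversion there are real weights $w_b$, indexed by nonempty $b\subsetneq\Sigma$, such that $f(\Sigma)-f(z)=\sum_{b\supseteq z}w_b$. Then

$$\ell(x,z)=\sum_bw_b\,\mathbf 1[x\not\subseteq b,\ z\subseteq b].$$

This is a feature score with features $\{x:x\not\subseteq b\}$, provided that all $w_b\ge0$. It remains to prove this.

Put $t_b=\sum_{x\subseteq b}Q_x$ and

$$H(Q)=\sum_bw_b\,t_b^{\,n+1}=\mathbb E\,\ell(\Sigma,X_0\cup\dots\cup X_n)\ge0.$$

Up to a constant, $H=-(n+1)V_n$. By Theorem 2, $V_n$ is pseudo-concave, so $H$ is quasi-convex on $\Delta$.

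Now $H$ is a homogeneous polynomial in the variables $(Q_x)_{x\ne\Sigma}$, which are constrained only to be nonnegative with sum at most one. By scaling, $H$ is quasi-convex on the whole nonnegative orthant. There, $H^{1/(n+1)}$ is the gauge of the convex set $\{H\le1\}$, so it is convex. Hence $H$ is convex.

The $t_b$ are linear coordinates, since the change of variables is triangular with unit diagonal. In these coordinates the Hessian of $H$ is diagonal, with entries $n(n+1)\,w_b\,t_b^{\,n-1}$. Evaluating at an interior point gives $w_b\ge0$. ∎

## H Proof of Theorem 6

On the product of simplices we have $\omega=\sum_i\mu_i\omega^{(i)}$, where $\omega^{(i)}$ involves only the variables and differentials of condition $i$. If the metric is not totally incompatible, Theorem 1 gives $\omega\wedge\mathrm d\omega=0$.

For $i\ne j$, the component with one differential from condition $j$ and two from condition $i$ is $\mu_i\mu_j\,\omega^{(j)}\wedge\mathrm d\omega^{(i)}$. Given $i$, choose $j\ne i$ such that $s_j$ depends on $x$. Then $\omega^{(j)}$ is a nonzero polynomial form, so $\mathrm d\omega^{(i)}=0$.

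The derivation of (5) holds for every $n\ge1$ and does not use invariance under repetition. It shows that $s_i(x;\mathbf y)+\Phi_i(x,\mathbf y)$ is independent of $x$ for some symmetric $\Phi_i$. ∎

For $n=1$, this form implies

$$s(x;y)+s(y;w)+s(w;x)=s(y;x)+s(w;y)+s(x;w).$$

To see that sentence-level BLEU-4 violates it, let $x$ consist of four distinct words, let $y$ append a fifth, and let $w$ be a four-word sentence sharing no word with them. The left side is $e^{-1/4}$ and the right side is $5^{-1/4}$.
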